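# How Large Must Motifs Be in Knowledge Graph Foundation Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge graph foundation models (KGFMs) represent unseen relations through the motifs that these relations match. Huang et al. (2025) proved that larger motifs yield more expressive models. We study how far one may have to go on a given knowledge graph (KG). On KGs with at most $n$ entities and $n$ relations, star motifs keep adding power up to size $\Theta(n)$, path motifs up to size $\Theta(2^n)$, and tree motifs up to size $2^{2^{\Theta(n)}}$. Choosing other shapes does not avoid the blow-up. We construct links that can be separated, but only by a motif of treewidth $2^{\Omega(n)}$, and we show that size $2^{O(n\log n)}$ always suffices. Deciding whether any motif separates two given links is coNEXPTIME-hard. All lower bounds come from one reduction, which turns a query fitting problem into a link separation problem with a constant-factor increase in the number of entities.

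## 1. Introduction

A KGFM has to predict links over relations that it never saw in training. Models such as ULTRA (Galkin et al., 2024) and InGram (Lee et al., 2023) do so by recording which relations occur together in small patterns, called *motifs*, and passing messages between these relations. The MOTIF framework of Huang et al. (2025) admits arbitrary motifs. Its theory shows that each longer path and each wider star separates new links on some KG.

**Example 1.1.** Take the KG with entities $0,1$ and facts $a_0(1,1)$, $a_1(0,0)$, $a_1(0,1)$, $a_1(1,0)$. Every pair of relations matches every path of length two, so the relation graph of ULTRA is complete. Paths of length three tell $a_0$ from $a_1$, since $(a_0,a_1,a_0)$ is the only unmatched triple. The first useful path already has more entities than the KG. △

Suppose now that a model confuses two links of a given KG. How large a motif might be needed to repair this, and at what size can the search stop? The existing separations leave open that a motif about as large as the KG is always enough. We show that this fails by one or two exponentials, depending on the shapes allowed.

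**Approach.** A motif matches a disjoint union of KGs when it matches *at least one* of them. Hard instances need motifs that match *all* of them, because a conjunction of $n$ small graphs can describe an $n$-bit counter. We obtain the conjunction by attaching a parity equation to each graph. The equations are arranged so that the counts seen by the relation encoder cancel unless every graph is matched.

**Contributions.**

- We reduce query fitting to link separation in a way that preserves the shape of the motif (Theorem 4.1).
- We construct KGs that require motifs of exponential treewidth. We also construct KGs on which a tree motif works, but motifs of any fixed treewidth must be doubly exponential (Theorem 5.1).
- We prove upper bounds that match for stars, paths and trees. For arbitrary motifs they match up to a logarithmic factor in the exponent (Corollary 5.4).
- We show that motif selection is provably intractable (Corollary 5.5), and identify a setting in which linear size suffices (Proposition 5.6).

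The appendix contains complete proofs.

## 2. Related work

**Expressive power of KGFMs.** Huang et al. (2025, Theorem 6.4) give a sufficient condition for a new motif to add power, and derive the path and star hierarchies from it. Their witness KGs contain a copy of the new motif, so they give no lower bound beyond the size of the KG. Other work refines the relation graph (Zhang et al., 2024) or adds graphlets (Amouzouvi et al., 2026). We know of no earlier superlinear lower bound on motif size.

**Homomorphism counts.** Non-isomorphic graphs differ in the number of homomorphisms from a graph no larger than themselves (Lovász, 1967). Within a recognizable class of bounded treewidth, singly exponential patterns distinguish whatever the class distinguishes (Seppelt, 2024, Theorem 3.1). MOTIF counts something else, namely the relation tuples for which a homomorphism exists. Our results show that both bounds fail for it by an exponential.

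**Fitting queries to examples.** A conjunctive query that fits given positive and negative examples can require exponential size, and a tree query doubly exponential size (ten Cate et al., 2023). Its existence is coNEXPTIME-complete (Willard, 2010; ten Cate and Dalmau, 2015). We borrow from this literature the use of one positive example per bit of a counter. These results do not apply to MOTIF directly, since a relation encoder cannot demand that all components be matched. Theorem 4.1 supplies that step. Our path example is a symmetric version of a counter of Ryzhikov (2024). Symmetry matters because path motifs may traverse facts backwards.

**Other techniques.** The parity equations follow Tseitin (1968) and Cai et al. (1992). The treewidth arguments are in the tradition of Atserias et al. (2007) and of pyramid pebbling (Cook, 1974). The upper bounds use Dedekind's independence of characters and the dimension argument for weighted automata (see Tzeng, 1992).

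## 3. Preliminaries

**Knowledge graphs and motifs.** A KG $G=(V,E,R)$ has finite sets of entities $V$, relations $R$, and facts $r(u,v)\in E$. Loops are allowed. A *motif* $P$ is a connected KG with an ordered list of $j\ge1$ relations, its *variables*, each occurring in some fact. A tuple $e\in R^j$ belongs to $\mathrm{Eval}(P,G)$ if, after substituting $e$ for the variables, some map on entities sends every fact of $P$ to a fact of $G$. Such a map is a *match*.

The *size* of a motif is its number of facts, and its *treewidth* is that of its underlying graph. A *tree motif* is one whose underlying multigraph is a tree. A motif is *plain* if each variable occurs in exactly one fact. *Path motifs* are the plain oriented paths, and *star motifs* have the form $r_1(v_1,u),\dots,r_j(v_j,u)$. All motifs in ULTRA and in the experiments of Huang et al. are plain.

**Separating links.** For a coloring $c$ of $R^2$, a set $S\subseteq R^j$, a coordinate $i$ and a sequence of colors $\gamma$, put
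$$N_c(S,i,\gamma;q,r)=\big|\{e\in S : e_i=r,\ c(q,e_l)=\gamma_l\text{ for all }l\}\big|.$$
A finite motif set $\mathcal F$ defines a test in two stages.

1. Start with $c^0_{\mathcal F}(q,r)=\mathbb 1[q=r]$. The color $c^{t+1}_{\mathcal F}(q,r)$ records $c^t_{\mathcal F}(q,r)$ and all numbers $N_{c^t_{\mathcal F}}(\mathrm{Eval}(P,G),i,\gamma;q,r)$ with $P\in\mathcal F$.
2. Fix $T$. A link $q(u,v)$, which need not be a fact, starts with color $c^T_{\mathcal F}(q,q)$ if $u=v$ and with a null color otherwise. Each of $L$ rounds appends to its color the multiset of pairs (color of $q(u,w)$, $c^T_{\mathcal F}(q,r)$), taken over the facts $r(w,v)$.

We say that $\mathcal F$ *separates* two links if their colors differ for some $T$ and $L$. With the standard initializations, this holds exactly when some $\mathrm{MOTIF}(\mathcal F)$ model encodes them differently (Huang et al., 2025, Propositions C.1 and C.2).

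**Saturation.** For a class $\mathcal M$ of motifs, let $\mathcal M_{\le k}$ consist of its members of size at most $k$, up to renaming. Let $\sigma_{\mathcal M}(G)$ be the least $k$ such that $\mathcal M_{\le k}$ separates all pairs of links of $G$ that are separated by some finite subset of $\mathcal M$. Let $\sigma_{\mathcal M}(n)$ be its maximum over KGs with at most $n$ entities and at most $n$ relations.

## 4. From query fitting to link separation

Let $A_1,\dots,A_d,B$ be nonempty KGs over a common set $R_0$ of relations, with $d\ge2$. A *pattern* is a connected KG over $R_0$. We write $W\to A$ if some map on entities preserves all facts, with the relations unchanged. A pattern $W$ *fits* if $W\to A_i$ for all $i$ and $W\not\to B$.

Consider the following equations over $\mathbb F_2$ in unknowns $\xi_0,\dots,\xi_d$:
$$\mathcal E_i:\ \xi_i+\xi_{i+1}=0\quad(1\le i<d),\qquad\qquad \mathcal E_d:\ \xi_d+\xi_1+\xi_0=0 .$$
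Together they force $\xi_0=0$, but no proper subset of them does.

Add to $R_0$ a query relation $q$ and *selectors* $z_j^b$, for $0\le j\le d$ and $b\in\mathbb F_2$. The KG $G$ is the disjoint union of the following parts.

1. A copy of $B$, with a loop of every selector at every entity.
2. A copy of $A_i$ for each $i$ and each assignment $\alpha$ to the unknowns of $\mathcal E_i$ that *violates* $\mathcal E_i$. It has a loop $z_j^b$ at every entity, unless $\xi_j$ occurs in $\mathcal E_i$ and $b\ne\alpha_j$.
3. A *fork*, with facts $q(u,u)$, $z_0^0(u,v_0)$ and $z_0^1(u,v_1)$.

There are $2d+2$ copies in item 2. The *target links* are $q(u,v_0)$ and $q(u,v_1)$. We also use a connected version $G^+$, which adds the facts $q(a,a')$ for all entities $a,a'\notin\{v_0,v_1\}$.

**Theorem 4.1.**

(a) *Let $W$ fit. Attach any oriented tree with $d+1$ facts at an entity of $W$, and give every fact its own variable. This plain motif separates the target links in both $G$ and $G^+$.*

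(b) *Suppose that $\mathcal F$ separates the target links in $G$, or that $\mathcal F$ consists of plain motifs and separates them in $G^+$. Then some fitting pattern arises from a connected subgraph of a motif in $\mathcal F$ by contracting some facts and relabeling the others.*

Part (b) places no limit on the number of motifs or layers. Size and treewidth cannot grow under these operations, so lower bounds for fitting patterns become lower bounds for motifs.

## 5. Motif size

### 5.1 How large can the first useful motif be?

**Theorem 5.1.** *For every $k\ge2$ there are KGs $G_k$ and $H_k$, each with at most $8k+34$ entities, $6k+8$ relations and two target links, such that the following hold.*

(a) *One plain motif separates the target links of $G_k$. Every set that separates them contains a motif of treewidth at least $2^k-1$.*

(b) *One plain tree motif separates the target links of $H_k$. Every set that separates them contains a motif whose treewidth $w$ and number of entities $N$ satisfy*
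$$(w+1)(1+\log_2N)^2\ \ge\ 2^k-1 .$$

*If only sets of plain motifs are considered, both KGs can be taken to be connected.*

In both constructions, $2k$ examples with two entities each describe a $2^k\times2^k$ torus. In (a), a fitting pattern must expose an inconsistent linear system on this torus. In (b), it must contain a deep branching derivation.

The same reduction applies to the two hierarchies of Huang et al.

**Theorem 5.2.** *For $n\ge10$, we have $\sigma_{\rm star}(n)\ge n-9$ and $\sigma_{\rm path}(n)\ge2^{n-9}-1$. Both bounds hold already for connected KGs.*

### 5.2 When do larger motifs stop helping?

**Theorem 5.3.** *Every KG $G$ with $n$ entities and $m$ relations satisfies*
$$\sigma_{\rm star}(G)\le m,\qquad \sigma_{\rm path}(G)\le 2^{n+2},$$
$$\sigma_{\rm tree}(G)\le 2^nm^m\,2^{2^{2n+m}},\qquad \sigma_{\rm all}(G)\le 2^nm^{m+1}n^{2n}.$$

Combining this with Theorem 5.2, and with Theorem 5.1 for $k=\lfloor(n-34)/8\rfloor$, gives the following.

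**Corollary 5.4.** *The saturation sizes are as follows.*

| Motif class $\mathcal M$ | $\sigma_{\mathcal M}(n)$ |
|---|---|
| Stars | $\Theta(n)$ |
| Paths | $\Theta(2^n)$ |
| Trees | $2^{2^{\Theta(n)}}$ |
| All motifs | between $2^{\Omega(n)}$ and $2^{O(n\log n)}$ |

### 5.3 Consequences for motif selection

One might hope to test whether a useful motif exists without writing it down. No polynomial-time test does this, and the conclusion needs no complexity assumption.

**Corollary 5.5.** *Given a KG and two links, it is decidable, but coNEXPTIME-hard, whether some motif set separates them.*

Theorem 5.1 covers arbitrary motifs on disconnected KGs, and plain motifs on connected KGs. It cannot be extended to arbitrary motifs on connected KGs.

**Proposition 5.6.** *If $G=(V,E,R)$ is connected and every relation occurs in a fact, then $\sigma_{\rm all}(G)\le|E|$.*

On the connected version of $G_k$, therefore, motifs of size polynomial in $k$ separate the target links, whereas plain motifs need exponential size. Repeating a relation variable can make motifs exponentially more succinct.

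## 6. Conclusions

Enlarging motifs makes KGFMs more expressive, but the first gain may come only at a size exponential, or for trees doubly exponential, in the number of entities. Our examples are worst-case constructions and say nothing about typical benchmarks. Two questions remain open: whether the logarithmic factor in the bound for arbitrary motifs is needed, and the exact complexity of the problem in Corollary 5.5.

## A. Stable colorings

A coloring $c$ of $R^2$ is *stable* for $S\subseteq R^j$ if $c(q,r)=c(q',r')$ implies
$$N_c(S,i,\gamma;q,r)=N_c(S,i,\gamma;q',r')\quad\text{for all }i,\gamma.$$
It is stable for a motif $P$ if it is stable for $\mathrm{Eval}(P,G)$. The partitions given by $c^t_{\mathcal F}$ eventually stop changing. Their limit $c_{\mathcal F}$ is stable for every motif in $\mathcal F$.

**Lemma A.1.** *If $c$ refines $\mathbb 1[q=r]$ and is stable for every motif in $\mathcal F'$, then $c$ refines every $c^t_{\mathcal F'}$. Consequently, if $c_{\mathcal M_{\le k}}$ is stable for every motif in $\mathcal M$, then $\sigma_{\mathcal M}(G)\le k$.*

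*Proof.* If $c$ refines $c^t_{\mathcal F'}$, each count for $c^t_{\mathcal F'}$ is a fixed sum of counts for $c$. Stability then shows that $c$ refines $c^{t+1}_{\mathcal F'}$. For the consequence, induction on $L$ shows that a finer first-stage coloring gives a finer coloring of links. ∎

For a partition $\pi$ of the variables of $P$, let $P/\pi$ be the motif obtained by identifying the variables within each block. Let $\mathrm{Eval}_\pi(P,G)$ consist of the tuples of $\mathrm{Eval}(P,G)$ in which two entries are equal exactly when their coordinates share a block.

**Lemma A.2.** *If $c$ is stable for $P/\pi'$ whenever $\pi'$ equals or coarsens $\pi$, then $c$ is stable for $\mathrm{Eval}_\pi(P,G)$. In particular, $c$ is stable for $P$ if it is stable for all $P/\pi$ with at most $|R|$ variables.*

*Proof.* Stability is preserved by disjoint unions, by differences of nested sets, and by duplicating or permuting coordinates. Duplicating coordinates of $\mathrm{Eval}(P/\pi,G)$ gives the disjoint union of the sets $\mathrm{Eval}_{\pi'}(P,G)$, over all $\pi'$ that equal or coarsen $\pi$. The first claim follows by induction on the number of blocks. The second follows because $\mathrm{Eval}_\pi(P,G)$ is empty when $\pi$ has more than $|R|$ blocks. ∎

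## B. Proofs of the main results

### B.1 Proof of Theorem 4.1

The only fact entering $v_b$ is $z_0^b(u,v_b)$. Hence $\mathcal F$ separates the target links if and only if $c^T_{\mathcal F}(q,z_0^0)\ne c^T_{\mathcal F}(q,z_0^1)$ for some $T$.

**Matched tuples.** Let $P$ be a motif and $e$ a tuple without $q$. Substitute $e$ into $P$. Then delete each selector fact and identify its endpoints. Call the resulting pattern $P[e]$. Put
$$Z_j(e)=\{b : z_j^b\text{ occurs in }e\}.$$
Call $\mathcal E_i$ *open* for $e$ if some violating assignment $\alpha$ has $Z_j(e)\subseteq\{\alpha_j\}$ for every unknown $\xi_j$ of $\mathcal E_i$.

Since $P$ is connected, each match lies in one part of $G$. If it lies in the fork, then $e$ contains only selectors, so $P[e]$ is a single entity without facts and maps to $B$. Therefore
$$e\in\mathrm{Eval}(P,G)\iff P[e]\to B,\ \text{ or for some } i,\ \ P[e]\to A_i\text{ and }\mathcal E_i\text{ is open for }e. \tag{1}$$

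**Flips.** For $\eta\in\mathbb F_2^{d+1}$, the *flip* by $\eta$ sends $z_j^b$ to $z_j^{b+\eta_j}$ and fixes all other relations. Flips act on tuples, and they preserve $P[e]$ and each $|Z_j(e)|$. A flip also preserves whether $\mathcal E_i$ is open in either of two cases:

- $\eta$ satisfies $\mathcal E_i$. The flip then permutes the violating assignments.
- Some unknown $\xi_j$ of $\mathcal E_i$ has $|Z_j(e)|\ne1$. The equation is then open exactly when none of its unknowns has $|Z_j(e)|=2$.

Call $e$ *critical* for $P$ if it avoids $q$, the pattern $P[e]$ fits, and $|Z_j(e)|=1$ for all $j$. This depends only on the orbit of $e$ under flips.

**Claim.** *For each non-critical orbit $O$ and each $j$, some flip with $\eta_j=1$ permutes $O\cap\mathrm{Eval}(P,G)$.*

If the tuples of $O$ contain $q$, all matches lie in the fork. Every flip then works, exchanging $v_0$ and $v_1$ when $\eta_0=1$. So let $e\in O$ avoid $q$. For $j\ge1$, take $\eta=(0,1,\dots,1)$, which satisfies all equations, and apply (1).

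Let $j=0$. If $P[e]\to B$, every flip works. Otherwise, as $e$ is not critical, there is an $i$ such that $P[e]\not\to A_i$ or some unknown $\xi_l$ of $\mathcal E_i$ has $|Z_l(e)|\ne1$. The $i$th alternative of (1) is then invariant under all flips. Take $\eta_0=\dots=\eta_i=1$ and all other entries zero. This vector satisfies every equation other than $\mathcal E_i$, so its flip preserves the other alternatives too. The claim follows.

**Part (a).** Label the facts of $W$ by their original relations, and the attached facts by $z_0^0,\dots,z_d^0$. This tuple is critical. Let $\ell$ be the coordinate holding $z_0^0$. The color $c^1(q,z_0^b)$ records the number of matched tuples that avoid $q$ and have $z_0^b$ at coordinate $\ell$. This number is the same in $G$ and $G^+$.

By the claim, each non-critical orbit contributes equally for $b=0$ and $b=1$. Consider a critical orbit that has $z_0^0$ or $z_0^1$ at coordinate $\ell$. Its tuples correspond bijectively to the vectors $\xi\in\mathbb F_2^{d+1}$, through $Z_j=\{\xi_j\}$. By (1), a tuple is unmatched exactly when $\xi$ solves all equations. There are two solutions, both with $\xi_0=0$. The orbit thus contributes $2^d-2$ for $b=0$ and $2^d$ for $b=1$. At least one such orbit exists, so the two colors differ.

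**Part (b).** Suppose that no connected subgraph of a motif in $\mathcal F$ has a critical tuple. It suffices to show that $\mathcal F$ does not separate the target links. Color each pair $(q,r)$ by the flip orbit of $r$, and give each pair whose first entry is not $q$ a color of its own. Call this coloring $c$. Its only nontrivial classes are $\{(q,z_j^0),(q,z_j^1)\}$.

Flips preserve the color sequences of tuples. By the claim, $c$ is therefore stable in $G$ for every motif of $\mathcal F$ and for each of their connected subgraphs. Lemma A.1 finishes the proof for $G$.

Now consider a plain $P\in\mathcal F$ in $G^+$, and fix a color sequence. Delete the facts of $P$ that this sequence assigns to $q$. The remaining components have disjoint sets of variables. A tuple with the given colors is matched in $G^+$ exactly when each component is matched in $G$ by its part of the tuple. For the backward implication, components matched in the fork can be moved to $B$, after which all $q$-facts hold.

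Each count in $G^+$ is thus a product of counts in $G$, one per component. Only the factor containing the marked coordinate depends on whether its entry is $z_j^0$ or $z_j^1$, and stability in $G$ makes the two values equal. So $c$ is stable for $P$ in $G^+$, and Lemma A.1 applies again. ∎

### B.2 Proof of Theorem 5.1

**Positive examples.** Let $R_0=\{x_0,\dots,x_k,y_0,\dots,y_k,s,t_x,t_y\}$ and $h=2^k-1$. For $0\le j<k$, the example $A^x_j$ has entities $0,1$ and the following facts:

- $x_i(0,1)$ if $i>j$, and $x_j(1,0)$;
- $x_i(0,0)$ and $x_i(1,1)$ if $i<j$;
- both loops for every $y_i$ and for $t_y$;
- $s(1,1)$ and $t_x(0,0)$.

Define $A^y_j$ by exchanging $x$ and $y$. This gives $d=2k$ examples.

If a pattern maps to all of them, read the images of each entity as the binary digits of a *location* $(x,y)\in\{0,\dots,h\}^2$. Along an $x_i$-fact, $x$ decreases by one modulo $2^k$ and $y$ is unchanged. Conversely, every such step is realized by some $x_i$: take $i$ to be the lowest nonzero bit of $x$, or $i=k$ if $x=0$. The same holds for $y$. The source of an $s$-fact has location $(h,h)$, that of a $t_x$-fact has $x=0$, and that of a $t_y$-fact has $y=0$.

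The construction of Section 4 yields $8k+7+|V(B)|$ entities and $6k+8$ relations. By Theorem 4.1, it remains to choose $B$ with at most 27 entities, exhibit a fitting pattern, and prove the lower bound for all fitting patterns.

**Part (a).** The entities of $B$ are the 27 vectors $a=(a_{\mathsf W},a_{\mathsf E},a_{\mathsf S},a_{\mathsf N})\in\mathbb Z_3^4$ with
$$a_{\mathsf E}-a_{\mathsf W}+a_{\mathsf N}-a_{\mathsf S}=1. \tag{2}$$
Include $x_i(a,a')$ when $a_{\mathsf W}=a'_{\mathsf E}$, and $y_i(a,a')$ when $a_{\mathsf S}=a'_{\mathsf N}$. The relations $s,t_x,t_y$ are complete.

Consider the torus on all locations, with the appropriate $x_i$-fact and $y_i$-fact leaving each location. It maps to every positive example. If it mapped to $B$, summing (2) over its entities would give $0=4^k$ in $\mathbb Z_3$. So the torus fits.

A *flow* assigns an element of $\mathbb Z_3$ to each edge of the torus. It is *correct* at a location if the values on the west, east, south and north edges satisfy (2). A location can be made correct by adjusting any one incident edge. Processing a spanning tree from its leaves gives a flow that is correct outside any prescribed location $p$. Processing a path from $p$ to $p'$ turns such a flow into one that is correct outside $p'$, and changes only edges of the path.

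Let $W$ map to all positive examples and have a rooted tree decomposition with bags of size less than $2^k$. For each bag $\beta$, choose a location $p_\beta$ that shares neither coordinate with the location of any entity in $\beta$. We assign to each bag a flow that is correct outside $p_\beta$, starting at the root.

To pass from $\beta$ to a child $\beta'$, use a path from $p_\beta$ to $p_{\beta'}$ that first changes $x$ and then changes $y$. Its first segment avoids the locations of $\beta$, and its second avoids those of $\beta'$. Hence the four values at the location of each entity in $\beta\cap\beta'$ stay the same.

Map each entity to the four values at its location, in the flow of any bag containing it. This is well defined and lands in $B$. It preserves every fact, because both endpoints lie in a common bag. Thus $W\to B$, and every fitting pattern has treewidth at least $2^k-1$.

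**Part (b).** Now $B$ has entities $\top,\mathsf X,\mathsf Y$, and:

- each $x_i$ holds on all pairs except $(\mathsf X,\top)$;
- each $y_i$ holds on all pairs except $(\mathsf Y,\top)$;
- $t_x$ and $t_y$ hold on the pairs with source $\top$;
- $s$ holds on the pairs whose source is not $\top$.

Call $a'$ an *$x$-child* of $a$ if some $x_i(a,a')$ is a fact, and define $y$-children likewise. The *derivable* entities of a pattern form the least set that contains all sources of $t_x$-facts and $t_y$-facts, and every entity with both a derivable $x$-child and a derivable $y$-child.

A pattern maps to $B$ if and only if no source of an $s$-fact is derivable. Indeed, by induction every homomorphism sends derivable entities to $\top$. Conversely, send derivable entities to $\top$, other entities without a derivable $x$-child to $\mathsf X$, and the rest to $\mathsf Y$.

To obtain a fitting tree, start with a root at location $(h,h)$ that has a pendant $s$-fact. Give each entity with two positive coordinates a new $x$-child and a new $y$-child, recursively. Give each entity with $x=0$ a pendant $t_x$-fact, and each with $y=0$ a pendant $t_y$-fact. The targets of the pendant facts inherit the locations of their sources and are not expanded. The tree maps to all positive examples and its root is derivable, so it fits.

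Now let $W$ be any fitting pattern, with $N$ entities and treewidth $w$. Put $\ell=\lfloor\log_2N\rfloor+1$ and $K=(w+1)\ell$. Suppose for a contradiction that $\ell K<h$. We construct sets $X_0\subseteq\dots\subseteq X_\ell$ and derivable entities $a_0,\dots,a_\ell$ such that:

1. $|X_t|\le t(w+1)$, and both coordinates of $a_t$ are at least $h-tK$;
2. no entity of $X_t$ has the $x$-coordinate or the $y$-coordinate of $a_t$;
3. the component $C_t$ of $a_t$ in $W-X_t$ has at most $N/2^t$ entities.

Take $X_0=\emptyset$ and let $a_0$ be a derivable source of an $s$-fact. Given $X_t$, the standard separator property of treewidth gives at most $w+1$ entities whose removal splits $C_t$ into components of size at most $|C_t|/2$. Add them to form $X_{t+1}$, which has at most $K$ elements.

A derivable entity with positive coordinates has derivable children of both kinds. From $a_t$, follow derivable $x$-children until the $x$-coordinate is unused by $X_{t+1}$. This takes at most $K$ steps and avoids $X_t$, since $y$ is unchanged. Then follow derivable $y$-children until the $y$-coordinate is unused by $X_{t+1}$. This takes at most $K$ steps and avoids $X_{t+1}$, since $x$ is unchanged. All coordinates remain at least $h-\ell K>0$, so the children exist. The endpoint $a_{t+1}$ lies in $C_t\setminus X_{t+1}$ and satisfies all three conditions.

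Finally, $1\le|C_\ell|\le N/2^\ell<1$, a contradiction. Hence $(w+1)\ell^2\ge h$. ∎

### B.3 Proof of Theorem 5.2

Let $p=n-9$ and $R_0=\{a_0,\dots,a_{p-1}\}$. Let $A_1=A_2$ be a single entity with all loops, and let $B$ have entities $0,\dots,p-1$. Then $G^+$ has $n$ entities and $n-2$ relations, and a pattern fits exactly when it does not map to $B$.

The operations in Theorem 4.1(b) take stars to stars and paths to paths. The tree in Theorem 4.1(a) can be attached so as to preserve either shape. So it suffices to find the smallest fitting star or path.

**Stars.** Include $a_i(j,j)$ for all $j\ne i$. A star fits exactly when it uses all $p$ relations.

**Paths.** Include $a_i(j,j)$ for $j>i$, and $a_i(j,j')$ for all $j,j'\le i$ except $j=j'=i$. These relations are symmetric, so orientations do not matter. For a set $S$ of entities, let $Sa_i$ be its set of $a_i$-neighbors, and let $\mathrm{val}(S)=\sum_{j\in S}2^j$.

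The sets $S$ and $Sa_i$ agree above $i$. If $S\cap[0,i]$ is empty, it stays empty. If it is $\{i\}$, it becomes $[0,i-1]$. Otherwise it becomes $[0,i]$. Hence
$$\mathrm{val}(Sa_i)\ge\mathrm{val}(S)-1,$$
with equality when $i=\min S$. A path fits exactly when its labels take the full set to the empty set. The shortest such path therefore has length $2^p-1$. ∎

### B.4 Proof of Theorem 5.3

For each class $\mathcal M$, let $k$ be the stated bound and $c=c_{\mathcal M_{\le k}}$. By Lemma A.1, it suffices to show that $c$ is stable for all of $\mathcal M$. Fix pairs with $c(q,r)=c(q',r')$.

**Stars.** Identifying the variables of a star until $j$ remain gives a motif with the same evaluation as the $j$-star. Lemma A.2 now applies.

**Paths.** Let $D=2^n-1$. For a relation $s$ and a direction $o$, consider the map that sends a set of entities to the set reached by one $s$-step in direction $o$. Let $M_{s,o}$ be its $D\times D$ zero-one matrix on nonempty sets, with a zero row when the image is empty. Let $\lambda$ be the indicator row vector of the set $V$. Then
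$$\lambda M_{s_1,o_1}\cdots M_{s_j,o_j}\mathbf 1$$
is $1$ if $(s_1,\dots,s_j)$ matches the path with these directions, and $0$ otherwise.

For each color $g$, define block-diagonal matrices
$$\hat M_{g,o}=\mathrm{diag}\Big(\sum_{c(q,s)=g}M_{s,o},\ \sum_{c(q',s)=g}M_{s,o}\Big),\qquad \hat Q_o=\mathrm{diag}(M_{r,o},M_{r',o}).$$
The differences of counts that must vanish are exactly the numbers
$$(\lambda,-\lambda)\,\hat M_\omega\,\hat Q_o\,\hat M_{\omega'}\,\mathbf 1, \tag{3}$$
where $\omega,\omega'$ are words of color-direction pairs and $\hat M_\omega$ is the corresponding product.

As the permitted length of $\omega$ grows, the span of the vectors $(\lambda,-\lambda)\hat M_\omega$ increases strictly until it becomes constant. Its dimension is at most $2D$, so words of length less than $2D$ span it. The same holds for the vectors $\hat M_{\omega'}\mathbf 1$. For such words the path has at most $4D-1<k$ facts, so (3) vanishes. By bilinearity, it always vanishes.

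**Trees and arbitrary motifs.** Both classes are closed under identifying variables. By Lemma A.2, we may fix a list of $j\le m$ variables. Fix also a coordinate and a color sequence. The difference between the counts for $(q,r)$ and $(q',r')$ has the form
$$f(P)=\sum_{e\in R^j}\varepsilon_e\,\mathbb 1[e\in\mathrm{Eval}(P,G)],$$
with coefficients independent of $P$. We know that $f$ vanishes on motifs of size at most $k$.

Regard $f$ as a function on *rooted* motifs of the class with these $j$ variables. Let $U_e(P)$ be the set of images of the root under matches with tuple $e$, and put $\chi_{e,U}(P)=\mathbb 1[U\subseteq U_e(P)]$. Inclusion–exclusion gives
$$\mathbb 1[e\in\mathrm{Eval}(P,G)]=\sum_{\emptyset\ne U\subseteq V}(-1)^{|U|+1}\chi_{e,U}(P).$$
Gluing two motifs at their roots, with shared variables, stays in the class and intersects the sets $U_e$. So each $\chi_{e,U}$ is multiplicative under gluing.

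Suppose $f\ne0$. Collect equal terms to write $f=\sum_{l=1}^t\mu_l\chi_l$, where the $\chi_l$ are distinct nonzero functions of the above form, all $\mu_l\neq0$, and $t\le2^nm^m$. Number them so that the support of $\chi_1$ is maximal under inclusion. Choose $P_1$ with $\chi_1(P_1)=1$. For each $l>1$, maximality gives $P_l$ with $\chi_1(P_l)=1$ and $\chi_l(P_l)=0$. Gluing $P_1,\dots,P_t$ yields a motif on which $f$ equals $\mu_1\ne0$.

For a contradiction, it remains to choose each $P_l$ of size at most $k/(2^nm^m)$. Write $\chi_1=\chi_{e,U}$ and $\chi_l=\chi_{e',U'}$.

*Arbitrary motifs.* For each $v\in U$, choose a match of $P_l$ with tuple $e$ that sends the root to $v$. Identify two entities if each chosen match gives them the same image. The quotient has at most $n^n$ entities, hence at most $mn^{2n}$ facts. The chosen matches factor through it, so $\chi_1$ remains $1$. Every match of the quotient gives a match of $P_l$, so $\chi_l$ remains $0$ for $l>1$.

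*Trees.* Rooted trees are generated from a single entity by two operations: gluing, and adding a new root joined to the old one by a fact. Associate with a tree the triple consisting of $U_e$, $U_{e'}$ and the set of variables used. For either operation, the triples of the operands determine that of the result.

There are at most $J=2^{2n+m}$ triples. The set reached by expressions of bounded depth grows strictly until it becomes constant, so each attainable triple arises at depth less than $J$. Thus $P_l$ can be replaced by a tree with the same triple and at most $2^J$ facts. ∎

### B.5 Proof of Corollary 5.5

For decidability, run the test on all motifs up to the size given by Theorem 5.3, continuing each stage until its partition stops changing.

For hardness, we use the following result: given digraphs $A_1,\dots,A_d,B$, it is NEXPTIME-complete to decide whether $A_1\times\dots\times A_d\to B$ (ten Cate and Dalmau, 2015, strengthening Willard, 2010). We may assume that $d\ge2$ and that the digraphs are nonempty.

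A pattern maps to all $A_i$ exactly when it maps to their product. So no pattern fits if the product maps to $B$. Otherwise, some component of the product fits. By Theorem 4.1, the target links can therefore be separated exactly when the product does not map to $B$. The KG $G$ is computable in polynomial time. ∎

### B.6 Proof of Proposition 5.6

Let $c$ be the limit coloring for all motifs of size at most $|E|$. Regard $G$ itself as a motif with variables $R$, so that its tuples are maps $R\to R$. Every $G/\pi$ has at most $|E|$ facts. By Lemma A.2, $c$ is stable for the set $\Gamma$ of permutations in $\mathrm{Eval}(G,G)$.

Suppose $c(q,r)=c(q',r')$. The identity belongs to $\Gamma$, so stability gives $\theta\in\Gamma$ with $\theta(r)=r'$ and $c(q',\theta(s))=c(q,s)$ for all $s\in R$. For any motif $P$, composing matches shows that $\theta$ maps the finite set $\mathrm{Eval}(P,G)$ injectively into itself, and hence permutes it. This permutation carries the tuples counted for $(q,r)$ onto those counted for $(q',r')$. So $c$ is stable for every motif, and Lemma A.1 applies. ∎
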